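# Minimal SONET Ring Assignments: A Short Proof and a Correction of the Factor-Two Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In the SONET ring assignment problem, customer sites are divided among as few rings of equal capacity as possible. One further ring of that capacity, the federal ring, carries the traffic between them. Goldschmidt, Laugier and Olinick state that a feasible solution in which no two rings can be merged has at most $2k^*$ rings, where $k^*$ is the optimum and the federal ring is not counted. This statement is false: such a solution can have five rings when two suffice.

We prove the bound $2k^*+1$ by a single chain of inequalities and show that it is attained for every $k^*\ge 2$. Equivalently, the factor two is valid and sharp when the federal ring is included in both counts. For every $k^*\ge 10$ we also give an instance on which the edge-based and cut-based heuristics return a feasible solution with $2k^*+1$ rings, however ties are broken.

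## 1 Introduction

A common design for a fiber-optic network places each customer site on one SONET ring and joins these rings by a *federal ring*. A ring carries all traffic that begins or ends at one of its sites. The federal ring carries all traffic between sites on different rings. Every ring has the same capacity. Attaching a ring to the federal ring is expensive, so the planner wants few rings.

A natural way to economize is to merge rings until no merge is possible. The main approximation result of Goldschmidt, Laugier and Olinick [GLO01, Theorem 5.1] asserts that a feasible solution obtained in this way has at most twice the optimal number of rings. That assertion cannot be proved as stated, because it fails by one ring. This paper gives a short proof of the best bound that does hold in terms of the optimum.

### 1.1 Some Related Literature

The closest earlier work is the report [GLO01], later published as [GLO03]. Our comments and all statement numbers refer to the report; we have not checked the journal text. The report also proves that the problem is $\mathcal{NP}$-hard, a separate result that is not affected by anything here. Aringhieri and Dell'Amico [AD05] and Pelleau, Van Hentenryck and Truchet [PVT09] develop local search methods for the problem. We know of no earlier correction of the factor-two bound and no other proof of a bound of this kind.

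The argument in [GLO01] splits the traffic of each of the $k$ rings into internal and external parts and writes an inclusion–exclusion inequality for every pair of rings. It then adds these $\binom k2$ inequalities, divides by $k-1$, rearranges and rounds. The rounding step is wrong, as we explain in Section 3. With that step corrected, the argument yields $2k^*+1$, so this bound is implicit in the report.

Our proof uses only *disjoint* pairs of rings, which removes the need for that calculation. Pairing bins is the standard way to analyze the Next Fit rule for bin packing (see [Joh74] for this rule), and we borrow the idea from there. The lower bound on the optimum, total demand divided by capacity, is the one used in [GLO01].

### 1.2 The SONET Ring Assignment Problem

An instance of the *SONET Ring Assignment Problem* (SRAP) consists of a graph $G=(V,E)$ with nonnegative edge weights, called demands, and a capacity $B>0$. The *load* $D(S)$ of a set $S\subseteq V$ is the total weight of the edges with at least one end in $S$, each counted once. Loads do not decrease when a set is enlarged. We write $W=D(V)$ for the total demand.

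A *solution* is a partition of $V$ into nonempty *rings* $R_1,\dots,R_k$. An edge is *federal* if its ends lie in different rings, and $F$ denotes the total weight of the federal edges. As in [GLO01], the solution is

- *feasible* if $F\le B$ and $D(R_i)\le B$ for all $i$;
- *minimal* if $D(R_i\cup R_j)>B$ for all $i\ne j$.

The least number of rings in a feasible solution is $k^*$. Neither $k$ nor $k^*$ includes the federal ring.

Section 2 proves the upper bound. Section 3 shows that it is sharp, and thereby refutes the bound $2k^*$. Section 4 treats the two merging heuristics.

## 2 Upper Bounds

**Theorem 2.1** *A minimal, feasible solution with $k$ rings satisfies $k\le 2k^*+1$. Equivalently, $k+1\le 2(k^*+1)$.*

**Proof**

Every edge meets a ring of an optimal solution, so $W\le k^*B$. Suppose that $k\ge 2k^*+2$. Choose $k^*+1$ disjoint pairs of rings, and let $S_1,\dots,S_{k^*+1}$ be their unions. Each union has load greater than $B$ by minimality. An edge meets at most two of the unions, and it meets two only if it is federal. Hence

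$$(k^*+1)B\;<\;\sum_i D(S_i)\;\le\;W+F\;\le\;k^*B+B,$$

a contradiction. ■

The same count shows that the extra ring occurs only in restricted circumstances.

**Corollary 2.1** *A minimal, feasible solution with $k$ rings satisfies $k\le 2k^*$ if $k$ is even, if $k^*=1$, or if $F\le B/2$.*

**Proof**

For even $k$ this follows from Theorem 2.1. If $k^*=1$, then $W\le B$, so any two rings could be merged and $k=1$.

For the last case, suppose that $k=2k^*+1$. Since $D(R_1)+D(R_2)\ge D(R_1\cup R_2)>B$, some ring has load greater than $B/2$. Group the other rings into $k^*$ pairs. Adding the load of that ring to the loads of the $k^*$ unions gives
$$B/2+k^*B<W+F\le k^*B+F,$$
so $F>B/2$. ■

## 3 Sharpness of the Upper Bound

We begin with a counterexample to the bound $2k^*$. Let $G$ consist of $20$ disjoint edges of weight $1$, and let $B=10$. Two rings of ten whole edges each form an optimal solution, so $k^*=2$.

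Now distribute the same $40$ sites over five rings. Each ring receives two whole edges. The remaining ten edges are federal, one joining each of the ten pairs of rings. Every ring has load $2+4=6$ and $F=10$, so this solution is feasible. The union of any two rings has load $6+6-1=11$, so it is minimal. Yet $k=5>2k^*$.

The construction extends to every larger value of the optimum.

**Theorem 3.1** *For every integer $m\ge2$ there is an instance with unit demands and $k^*=m$ that has a minimal, feasible solution with $2m+1$ rings.*

**Proof**

Put $k=2m+1$ and $B=\binom k2=2m^2+m$. We build $k$ rings from pairwise disjoint edges of weight $1$. Place one edge between each pair of rings and $m(m-1)$ edges inside each ring. Then $F=B$, and each ring has load
$$m(m-1)+2m=m^2+m\le B.$$
The union of two rings has load
$$2(m^2+m)-1=B+m-1>B.$$
Thus the solution is feasible and minimal.

There are $km+km(m-1)=mB$ edges, so $k^*\ge W/B=m$. The edges are disjoint, so they can be divided among $m$ rings of $B$ whole edges each, with no federal traffic. Hence $k^*=m$. ■

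The example locates the error in [GLO01]. In our notation, inequality (21) of that report reads

$$k^*>\frac k2-\frac FB\left(1-\frac1{k-1}\right).$$

The report deduces $k\le2k^*$ from this inequality, the constraint $F\le B$ and integrality. These facts give only $k\le 2k^*+1$. In the five-ring example, (21) is the true statement $2>7/4$.

## 4 Heuristic Algorithms for SRAP

A particular algorithm might avoid the worst minimal solutions. We show that the two merging heuristics of [GLO01] do not always avoid them.

### 4.1 The Edge-Based and Cut-Based Heuristics

Both heuristics begin with one ring per site. Call two distinct rings *mergeable* if their union has load at most $B$.

The *edge-based heuristic* scans all pairs of sites from largest demand to smallest, treating non-edges as pairs of demand zero. It merges the rings of the two sites whenever they are mergeable. The *cut-based heuristic* repeatedly merges a mergeable pair of rings with the largest total demand between them, until no mergeable pair remains.

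For the cut-based heuristic we follow the verbal description in [GLO01], which permits merging rings with no demand between them. The pseudocode there omits such merges. They are needed for Corollary 4.1, but make no difference to Theorem 4.1.

**Corollary 4.1** *If either heuristic returns a feasible solution, that solution has at most $2k^*+1$ rings.*

**Proof**

By Theorem 2.1 it suffices to show that the output is minimal. For the cut-based heuristic this is the stopping rule. For the edge-based heuristic, take two final rings $R,R'$ and sites $u\in R$, $v\in R'$. When the pair $\{u,v\}$ was scanned, the rings containing $u$ and $v$ were subsets of $R$ and $R'$ and were not mergeable. Hence $D(R\cup R')>B$. ■

### 4.2 Worst-Case Instances

**Theorem 4.1** *For every integer $m\ge10$ there is a connected instance with edge weights in $\{1,2\}$ and $k^*=m$ on which both heuristics return a feasible solution with $2m+1$ rings, however ties are broken.*

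**Proof**

Put
$$k=2m+1,\qquad L=\left\lfloor \tfrac23(m-1)^2\right\rfloor,\qquad B=4L+2k-4.$$
We first check that
$$mk+2k\le B, \tag{1}$$
that is, $4L\ge mk+4$. For $m=10$ this reads $216\ge214$. For $m\ge11$ we use $3L\ge2m^2-4m$ to obtain
$$3(4L-mk-4)\ge m(2m-19)-12>0.$$

Take $k$ disjoint paths, each with $L$ edges of weight $2$, and let $P_1,\dots,P_k$ be their vertex sets. Call one end of each path its *hub*, and join every two hubs by an edge of weight $1$. The solution $P_1,\dots,P_k$ is feasible and minimal, because $F=\binom k2=mk\le B$ and, for $i\ne j$,
$$D(P_i)=2L+k-1\le B,\qquad D(P_i\cup P_j)=4L+2k-3=B+1.$$

*Both heuristics return this solution.* The edge-based heuristic scans the path edges first. It accepts each of these merges, because the resulting ring lies within some $P_i$. It therefore reaches $P_1,\dots,P_k$, after which no merge is possible.

For the cut-based heuristic, suppose that every current ring lies within one path, as is true initially. If some path is not yet a single ring, it contains two mergeable rings joined by an edge of weight $2$. Rings in different paths are joined by total weight at most $1$. So the next merge again takes place within a path. By induction, the heuristic reaches $P_1,\dots,P_k$ and stops.

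*The optimum is $m$.* Put all the hubs in one ring. Its load is $mk+2k$, which is at most $B$ by (1). List the other $kL$ sites path by path, moving away from the hub along each path. Cut this list into consecutive blocks of
$$t=B/2-1=2L+2(m-1)$$
sites, the last block possibly shorter, and make each block a ring. There are at most $m-1$ blocks, since
$$(m-1)t-kL=2(m-1)^2-3L\ge0.$$

Assign each path edge to its end farther from the hub. An edge meeting a block is assigned either to a site of that block or to the next site in the list. So each block has load at most $2(t+1)=B$.

The federal edges are the $k$ path edges at the hubs and at most one edge between each two consecutive blocks. Their total weight is at most $2k+2(m-2)$, which is at most $B$ by (1). This solution is therefore feasible, and $k^*\le m$. Theorem 2.1, applied to $P_1,\dots,P_k$, gives $k^*\ge m$. ■

## 5 Conclusions

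Over all instances with optimum $k^*$, the largest number of rings in a minimal, feasible solution is $1$ when $k^*=1$ and $2k^*+1$ when $k^*\ge2$. The worst ratio $k/k^*$ is therefore exactly $5/2$. If one federal ring is counted in every design, the worst ratio $(k+1)/(k^*+1)$ is exactly $2$.

The edge-based and cut-based heuristics obey the bound $2k^*+1$ whenever their output is feasible, and they attain it for every $k^*\ge10$. We have not determined their exact worst cases for $2\le k^*\le9$.
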